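# Incentives from Agreement: A Short Proof of Four Graphical Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Everitt et al. (2021) established sound and complete graphical criteria for value of information, response incentives, value of control and instrumental control incentives in single-decision causal influence diagrams. We give a simpler proof of all four, at full strength. Earlier completeness proofs build a parity code along a system of paths, and must control how those paths overlap. Our model has one local rule: a node tosses a coin, and outputs zero unless its parents agree with the coin. The rule mentions no paths, so overlaps need no treatment. The only outside result used is the soundness of d-separation, and the completeness proofs do not need even that.

## Introduction

When does a diagram leave room for an incentive? Ruling an incentive out is a matter of conditional independence. Showing that it cannot be ruled out requires a model in which it occurs. Two examples indicate why this takes some care.

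**Example 1 (Machine maintenance).** A controller decides whether to service a machine ($D$). Its payoff $U$ depends on this choice and on the hidden wear $S$. It sees an overheating alarm $C$, which reacts both to wear and to the outside temperature $X$. It also sees a thermometer reading $W$ of that temperature (Figure 1). The reading is independent of the wear, but may help to interpret the alarm.

```
W <-- X --> C <-- S
|           |     |
|           v     v
+---------> D --> U
```

*Figure 1: The maintenance diagram. The decision observes $W$ and $C$.*

**Example 2 (Cancelling observations).** In the same diagram, let $X$ and $S$ be independent fair signs, with $W=X$, $C=XS$ and $U=DS$ for $D=\pm1$. The optimal rule $D=WC$ needs the reading $W$. Yet setting $X$ to either sign leaves the decision unchanged. An observation can thus be valuable while the agent does not respond to its cause.

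**Contributions.** The main result of Everitt et al. (2021) consists of four graphical criteria, restated here as Theorems 10, 12, 15 and 17. Their difficult part is completeness, which we derive from a single three-valued *agreement model*.

- *Value of information.* In two contexts that differ in only one observation, the model rewards opposite decisions (Lemma 8).
- *Response incentives.* Setting a node to zero erases every observation downstream of it, so a policy that does not respond cannot be using those observations.
- *Value of control.* A node stuck at zero lowers the attainable utility, so repairing it has value.
- *Instrumental control incentives.* The decision zero destroys the reward through any node lying between the decision and the utility.

The soundness arguments are essentially the known ones. We include them to make the proof self-contained.

## Setup

We use the framework of Everitt et al. (2021).

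### Causal Influence Diagrams

**Definition 1 (Causal influence diagram).** A single-decision *causal influence diagram* (CID) is a finite directed acyclic graph $\mathcal G$. Its nodes are structure nodes, one decision node $D$, and a set $\mathbf U$ of childless utility nodes.

The parents $\mathbf{Pa}^D$ of $D$ are the *observations*, and a joint value $o$ of them is a *context*. We write $A\dashrightarrow B$ for a directed path, possibly of length zero, so every node is its own ancestor and descendant. The utility nodes that descend from $D$ form the set $\mathbf U^D$.

**Definition 2 (d-separation; Verma and Pearl 1988).** A path without repeated nodes is *active* given a set $\mathbf Z$ if its endpoints and non-colliders lie outside $\mathbf Z$ and each of its colliders has a descendant in $\mathbf Z$. We write $\mathbf A\perp\mathbf B\mid\mathbf Z$ if no path from $\mathbf A$ to $\mathbf B$ is active given $\mathbf Z$.

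### Structural Causal Influence Models

**Definition 3 (Structural causal influence model).** A *structural causal influence model* (SCIM) $\mathcal M$ on $\mathcal G$ gives each node $V$ a finite domain, real for utility nodes, and a finite-valued exogenous variable $\mathcal E^V$. The exogenous variables are mutually independent. Each $V\ne D$ has a structural function $V=f^V(\mathbf{Pa}^V,\mathcal E^V)$.

A *policy* $\pi$ supplies the remaining function $D=\pi(\mathbf{Pa}^D,\mathcal E^D)$. It *ignores* an observation if it does not depend on that argument. It is *optimal* if it maximises $\mathbb E_\pi[\mathcal U]$, where $\mathcal U$ is the sum of the utility nodes. The maximum is denoted $\mathcal V^*(\mathcal M)$. A CID *admits* a property if some SCIM on it has that property.

The intervention $\mathrm{do}(X=x)$ replaces the function at $X$ by the constant $x$. The resulting value of $Y$ at the exogenous setting $\varepsilon$ is $Y_{X=x}(\varepsilon)$, and we abbreviate $Y_{D=d}$ to $Y_d$. Evaluating the nodes in topological order shows that changing the function at $X$ can alter only descendants of $X$.

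For a context $o$ of positive probability, let
$$q(o,d)=\mathbb E[\mathcal U_d\mid \mathbf{Pa}^D=o].$$
The variables $\mathbf{Pa}^D$ and $\mathcal U_d$ involve neither the policy nor $\mathcal E^D$, so
$$\mathbb E_\pi[\mathcal U\mid o]=\sum_d \Pr\nolimits_\pi(D=d\mid o)\,q(o,d).\tag{1}$$
Hence a policy is optimal exactly when, in each context of positive probability, it almost surely picks a maximiser of $q(o,\cdot)$.

## Materiality

Three of the four criteria rest on knowing which observations an optimal policy may need.

**Definition 4 (Materiality; Shachter 2016).** An observation $W$ is *material* in $\mathcal M$ if deleting the edge $W\to D$ lowers $\mathcal V^*$. Equivalently, no policy that ignores $W$ is optimal.

**Definition 5 (Requisite observation; Lauritzen and Nilsson 2001).** An observation $W$ is *requisite* if
$$W\not\perp \mathbf U^D\mid (\mathbf{Pa}^D\setminus\{W\})\cup\{D\}.$$
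Deleting the edges into $D$ from all other observations gives the *minimal reduction* $\mathcal G^{\min}$.

The following lemma is known. Appendix B proves it.

**Lemma 6 (Optimal policy on the minimal reduction).** *Every single-decision SCIM has an optimal policy that ignores all nonrequisite observations.*

For the converse we introduce the model used throughout the paper.

**Definition 7 (Agreement model).** Let $\mathbf Z\subseteq\mathbf{Pa}^D$ and $U\in\mathbf U$. In the SCIM $\mathcal M(\mathbf Z,U)$, every node has domain $\{-1,0,1\}$, and every $\mathcal E^V$ is a fair $\pm1$ coin. Utility nodes other than $U$ are constantly $0$. Any other node $V\neq D$ *agrees* if all its parents are nonzero and those outside $\mathbf Z$ equal $\mathcal E^V$. Its value is
$$
V=\begin{cases}
0&\text{if $V$ does not agree,}\\
1&\text{if $V$ agrees and $V\in\mathbf Z\cup\{U\}$,}\\
\mathcal E^V&\text{otherwise.}
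\end{cases}
$$

In particular $\mathcal U=U\in\{0,1\}$. Two further properties follow from the rule, the second by induction in topological order.

- **(P1) Zeros spread.** A node other than $D$ that has a zero parent is zero.
- **(P2) Unanimity is rewarded.** If every coin shows the same sign $s$ and the decision is $s$, then the nodes in $\mathbf Z\cup\{U\}$ equal $1$, and the remaining structure nodes equal $s$. This coin outcome has positive probability.

**Lemma 8 (Requisite observations can be material).** *Let $W$ be a requisite observation and $\mathbf Z=\mathbf{Pa}^D\setminus\{W\}$. Let $p$ be a path from $W$ to some $U\in\mathbf U^D$ that is active given $\mathbf Z\cup\{D\}$. Then $W$ is material in $\mathcal M(\mathbf Z,U)$.*

*Proof.* For $s=\pm1$, let $o_s$ be the context in which $W=s$ and every node of $\mathbf Z$ equals $1$. By (P2), $\Pr(o_s)>0$ and $q(o_s,s)>0$. We show that $q(o_s,d)=0$ for $d\ne s$. Then $s$ is the only best decision in $o_s$. A policy that ignores $W$ acts alike in $o_1$ and $o_{-1}$, so it is not optimal.

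Fix coins that produce $o_s$, and a decision $d$ that yields $U=1$. We must show that $d=s$.

Every nonzero node has nonzero parents. This is (P1) for nodes other than $D$, and it holds for $D$ because $o_s$ contains no zero. So all ancestors of $U$ are nonzero.

Put $\sigma(D)=d$, and $\sigma(V)=\mathcal E^V$ for $V\ne D$. Call an edge $A\to B$ *tight* if $A\notin\mathbf Z$, $B\ne D$, and $B$ is an ancestor of $U$. For such an edge, $A=\sigma(B)$ because $B$ agrees. Also $A=\sigma(A)$, because $A$ is nonzero and lies outside $\mathbf Z\cup\{U\}$. Thus $\sigma$ is constant along tight edges.

Every edge of a directed path $D\dashrightarrow U$ is tight, as no observation descends from $D$. Every edge $A\to B$ of $p$ is tight as well:

- $A\notin\mathbf Z\cup\{D\}$, since $A$ is an endpoint or a non-collider of $p$.
- $B\neq D$. Otherwise $D$ would be a collider on $p$, with two different parents outside $\mathbf Z$, whereas $W$ is its only such parent.
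- $B$ is an ancestor of $U$. Following the arrows of $p$ from $B$ leads to $U$, to $W$, or to a collider, and in the last two cases to an ancestor of $D$.

Therefore $d=\sigma(D)=\sigma(U)=\sigma(W)=s$. ∎

The two paths in this proof may cross each other, and the routes from the colliders to $D$ may merge anywhere. A shared node causes no conflict, because every tight edge imposes the same condition of equal signs.

In Figure 1, take $\mathbf Z=\{C\}$. Seeing $C=1$ tells the controller that $X=S$, but not which sign they share. A nonzero reading $W$ supplies that sign, and only the matching decision can be rewarded.

## Value of Information

Value of information asks whether a node would be material if it were observed. A subscript $X\to D$ indicates that this edge has been added, if it was absent.

**Definition 9 (Value of information; Howard 1966).** A non-descendant $X$ of $D$ has *value of information* in $\mathcal M$ if it is material in $\mathcal M_{X\to D}$.

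**Theorem 10 (Value of information criterion).** *A single-decision CID $\mathcal G$ admits value of information for a non-descendant $X$ of $D$ if and only if $X$ is requisite in $\mathcal G_{X\to D}$.*

*Proof.* If $X$ is a utility node, treat it as a real-valued structure node. This leaves $\mathbf U^D$ unchanged and shifts the expected utility of every policy by the same constant.

Since $D$ has no structural function, SCIMs on $\mathcal G$ and on $\mathcal G_{X\to D}$ consist of the same data. Applied to $\mathcal G_{X\to D}$, Lemma 8 gives the *if* direction (completeness), and Lemma 6 gives the *only if* direction (soundness). ∎

## Response Incentives

A decision can be affected by a node that it does not observe.

**Definition 11 (Response incentive; Everitt et al. 2021).** A policy *responds* to a node $X\ne D$ if, under that policy, $D_{X=x}(\varepsilon)\ne D(\varepsilon)$ for some $x$ and $\varepsilon$. There is a *response incentive* on $X$ if every optimal policy responds to $X$.

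**Theorem 12 (Response incentive criterion).** *A single-decision CID admits a response incentive on $X\ne D$ if and only if $\mathcal G^{\min}$ contains a path $X\dashrightarrow D$.*

We reduce completeness to materiality by erasing observations.

**Lemma 13 (Erasure).** *In an agreement model, let $X$ be an ancestor of an observation $W$. For every policy $\pi$ there is a policy $\pi'$ that ignores $W$ and, at every $\varepsilon$, makes the decision that $\pi$ makes under $\mathrm{do}(X=0)$.*

*Proof.* A directed path to an observation cannot meet $D$. So by (P1), the intervention turns every observation that descends from $X$ into $0$, including $W$. It leaves the others unchanged. Let $\pi'$ overwrite the observations that descend from $X$ with $0$, and then apply $\pi$. ∎

*Proof of Theorem 12.* For completeness, note that the path ends in an edge $W\to D$ with $W$ requisite. Take the model of Lemma 8 for $W$. If a policy $\pi$ does not respond to $X$, then it always makes the same decision as the policy $\pi'$ of Lemma 13, so the two have the same expected utility. As $\pi'$ ignores the material observation $W$, neither is optimal.

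For soundness, take any SCIM and the optimal policy of Lemma 6. With this policy, every node is a function of its exogenous variable and its parents in $\mathcal G^{\min}$. If $D$ does not descend from $X$ in that graph, no intervention on $X$ changes it. ∎

The cancellation of Example 2 cannot occur here. In Figure 1, setting $X=0$ erases both $W$ and $C$, and leaves the controller nothing from which to recover its decision.

## Value of Control

Next we ask whether the agent would gain from redesigning a node.

**Definition 14 (Value of control; Shachter 1986; Everitt et al. 2021).** A node $X\ne D$ has *positive value of control* in $\mathcal M$ if $\mathcal V^*$ can be strictly increased by replacing $f^X$ with another function $g^X(\mathbf{Pa}^X,\mathcal E^X)$ into the domain of $X$.

**Theorem 15 (Value of control criterion).** *A single-decision CID admits positive value of control for $X\neq D$ if and only if $\mathcal G^{\min}$ contains a directed path from $X$ to a utility node.*

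*Proof.* For completeness, we choose an agreement model $\mathcal M$, and let $\mathcal M^0$ be the same model with $f^X$ replaced by the constant $0$. It suffices to show $\mathcal V^*(\mathcal M^0)<\mathcal V^*(\mathcal M)$, since restoring $f^X$ then gives $X$ positive value of control in $\mathcal M^0$.

Suppose first that some directed path from $X$ to a utility node $U$ avoids $D$. Take $\mathcal M=\mathcal M(\emptyset,U)$. Then $\mathcal V^*(\mathcal M^0)=0$ by (P1), while $\mathcal V^*(\mathcal M)>0$ by (P2).

Otherwise, $X$ affects utility only through $D$. The path in $\mathcal G^{\min}$ then shows that $X$ is an ancestor of a requisite observation $W$. Take the model $\mathcal M$ of Lemma 8 for $W$. Any policy $\pi$ makes the same decisions in $\mathcal M^0$ as the policy $\pi'$ of Lemma 13 makes in $\mathcal M$, and hence earns the same utility. This is less than $\mathcal V^*(\mathcal M)$, because $\pi'$ ignores $W$.

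For soundness, suppose that no utility node descends from $X$ in $\mathcal G^{\min}$. Take any SCIM $\mathcal M$ and any replacement $g^X$. The modified model is a SCIM on the same graph, so by Lemma 6 it has an optimal policy that ignores the nonrequisite observations. Under this policy the function at $X$ affects no utility node. The policy therefore earns just as much in $\mathcal M$, and the replacement has gained nothing. ∎

## Instrumental Control Incentives

The last concept concerns the part of the decision's effect on utility that passes through a node $X$. It uses the nested counterfactual $\mathcal U_{X_d}(\varepsilon)=\mathcal U_{X=x}(\varepsilon)$, where $x=X_d(\varepsilon)$.

**Definition 16 (Instrumental control incentive; Everitt et al. 2021).** There is an *instrumental control incentive* on $X$ if, for some context $o$ of positive probability and some decision $d$, every optimal policy $\pi$ satisfies
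$$\mathbb E_\pi[\mathcal U_{X_d}\mid o]\ne\mathbb E_\pi[\mathcal U\mid o].$$

**Theorem 17 (Instrumental control incentive criterion).** *A single-decision CID admits an instrumental control incentive on a node $X$ if and only if it contains a path $D\dashrightarrow X\dashrightarrow U$ for some $U\in\mathbf U$.*

*Proof.* For completeness, take $\mathcal M(\emptyset,U)$ and $d=0$. By (P1), $X_d=0$, and setting $X$ to $0$ forces $U=0$. So $\mathcal U_{X_d}=0$ under every policy. Let $o$ be the context in which all observations equal $1$. By (P2), $\Pr(o)>0$ and $q(o,1)>0$. By (1), every optimal policy has $\mathbb E_\pi[\mathcal U\mid o]>0$.

For soundness, suppose there is no such path. If $X$ does not descend from $D$, then $X_d=X$, and setting $X$ to the value it already has changes nothing. Otherwise no utility node descends from $X$, and no intervention on $X$ changes the utility. In both cases $\mathcal U_{X_d}=\mathcal U$, for every policy and every $d$. ∎

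The proof applies equally if $o$ and $d$ in Definition 16 are allowed to depend on the policy.

## Related Work

**Completeness proofs.** The four criteria, in the form proved here, are those of Everitt et al. (2021), who built on Everitt et al. (2019) and Carey et al. (2020). Lee and Bareinboim (2020) and Zhang, Kumor and Bareinboim (2020) independently obtained versions of the value of information result.

The simplest earlier proofs known to us, reviewed by Carey, Lee and Evans (2024), use parity. They place random bits at the sources of an active path, combine neighbouring bits at each collider, and carry the results to observations along further paths. Each node's function depends on its position in this system, so intersections must be dealt with. Van Merwijk, Carey and Everitt (2022) do so in a multi-decision setting by duplicating nodes. Table 1 compares our proof with that of Everitt et al. (2021).

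| | Everitt et al. (2021) | This paper |
|---|---|---|
| Structural functions | Assigned by position in a system of paths | One rule, depending only on $\mathbf Z$ and $U$ |
| Intersecting paths | Three normalising assumptions | No treatment needed |
| Coinciding nodes | Three cases, plus conventions | No treatment needed |
| Why an observation is needed | An independence argument | A zero and a positive value of $q$ in each of two contexts |
| Remaining incentives | A variant of the parity model and two further models | The same family of models |

*Table 1: The two completeness proofs.*

Two devices are taken from Everitt et al. (2021): the domain $\{-1,0,1\}$ with zero as an erased signal, and proving value of control by disabling a node and then restoring it. The soundness proofs of Theorems 12, 15 and 17 also follow theirs. Lemma 6 goes back to Fagiuoli and Zaffalon (1998) and Lauritzen and Nilsson (2001).

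**Completeness of d-separation.** Geiger and Pearl (1988) prove that d-separation is complete by extracting an active path together with disjoint paths below its colliders. We use neither that theorem nor that extraction. The fact that an active path stays among the ancestors of its endpoints and of the conditioning set is familiar from the moralisation criterion (Lauritzen et al. 1990). Imposing a constraint by conditioning on a node that checks it is also a standard device in Bayesian networks (cf. Pearl 1988). The contribution here is to have every node perform the same check, which removes the need to arrange any paths.

## Discussion and Conclusion

All four completeness results follow from one model in which equal signs propagate along edges and zeros propagate downstream. The simplification comes from asking less of the agent. In a parity model, the agent recovers a hidden bit in every context. By (1), it is enough for an observation to matter in two contexts of positive probability, and we may choose contexts in which none of the observations reports a disagreement.

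This has a quantitative cost. Those contexts can be exponentially unlikely in the number of nodes, so the value of information in our model can be tiny, whereas parity gives a constant gap. The criteria concern only whether an incentive can be present, so they are unaffected. The argument is also specific to a single decision, since a second decision need not pass on a sign or a zero.

## References

Carey, R.; Langlois, E.; Everitt, T.; and Legg, S. 2020. The incentives that shape behaviour. arXiv:2001.07118.

Carey, R.; Lee, S.; and Evans, R. J. 2024. Toward a complete criterion for value of information in insoluble decision problems. *Transactions on Machine Learning Research*.

Everitt, T.; Carey, R.; Langlois, E. D.; Ortega, P. A.; and Legg, S. 2021. Agent incentives: A causal perspective. In *AAAI*. arXiv:2102.01685.

Everitt, T.; Ortega, P. A.; Barnes, E.; and Legg, S. 2019. Understanding agent incentives using causal influence diagrams. Part I: Single action settings. arXiv:1902.09980.

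Fagiuoli, E.; and Zaffalon, M. 1998. A note about redundancy in influence diagrams. *International Journal of Approximate Reasoning* 19: 351–365.

Geiger, D.; and Pearl, J. 1988. On the logic of causal models. In *UAI*. arXiv:1304.2355.

Howard, R. A. 1966. Information value theory. *IEEE Transactions on Systems Science and Cybernetics* 2(1): 22–26.

Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20(5): 491–505.

Lauritzen, S. L.; and Nilsson, D. 2001. Representing and solving decision problems with limited information. *Management Science* 47(9): 1235–1251.

Lee, S.; and Bareinboim, E. 2020. Characterizing optimal mixed policies: Where to intervene and what to observe. In *NeurIPS*.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pearl, J. 2009. *Causality*, 2nd edition. Cambridge University Press.

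Shachter, R. D. 1986. Evaluating influence diagrams. *Operations Research* 34(6): 871–882.

Shachter, R. D. 2016. Decisions and dependence in influence diagrams. In *International Conference on Probabilistic Graphical Models*.

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. In *AAAI*. arXiv:2202.11629.

Verma, T.; and Pearl, J. 1988. Causal networks: Semantics and expressiveness. In *UAI*.

Zhang, J.; Kumor, D.; and Bareinboim, E. 2020. Causal imitation learning with unobserved confounders. In *NeurIPS*.

## A. Proof Preliminaries

We quote one result, and use it only for Lemma 6.

**Lemma 18 (Soundness of d-separation; Verma and Pearl 1988; Pearl 2009, Thm. 1.2.4).** *Let a distribution on finite-valued variables factorise according to a directed acyclic graph. Let $\mathbf A,\mathbf B,\mathbf Z$ be disjoint sets of nodes with $\mathbf A\perp\mathbf B\mid\mathbf Z$. Then $\mathbf A$ and $\mathbf B$ are conditionally independent given $\mathbf Z$.*

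## B. Proof of Lemma 6

Split the observations into the requisite ones $\mathbf R$ and the nonrequisite ones $\mathbf N$. We claim that
$$\mathbf N\perp\mathbf U^D\mid\mathbf R\cup\{D\}.\tag{2}$$
If not, take an active path from $\mathbf N$ to $\mathbf U^D$, and let $W$ be its last node in $\mathbf N$. The part from $W$ onwards contains no other node of $\mathbf N$. It therefore stays active when $\mathbf N\setminus\{W\}$ is added to the conditioning set. This makes $W$ requisite, a contradiction.

Now draw $D$ uniformly from its domain, independently of the exogenous variables. The resulting distribution factorises according to $\mathcal G$. For every decision $d$ and every context $o$ of positive probability, the conditional mean of a utility node $U$ given $(o,d)$ is $\mathbb E[U_d\mid o]$.

For $U\in\mathbf U^D$, Lemma 18 and (2) show that this mean depends on $o$ only through the values of $\mathbf R$. For $U\notin\mathbf U^D$, it does not depend on $d$. Summing over utility nodes, the set of maximisers of $q(o,\cdot)$ depends only on the values of $\mathbf R$.

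Choose one maximiser for each value of $\mathbf R$ that has positive probability, and any decision for each remaining value. This policy ignores $\mathbf N$, and it is optimal by (1). ∎
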